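# Finite-time Asymmetric Gossiping on General Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In asymmetric gossiping, one or both ends of an edge move to the midpoint of their two values. Shi, Li, Johansson and Johansson showed that exact agreement on the complete graph takes about $n\log_2 n$ node updates, and asked how this complexity depends on the interaction graph. We prove that it is $\Theta(n\log n)$, with absolute constants, on every connected graph with $n\ge5$ nodes and minimum degree at least three, whatever the diameter or the bottlenecks. More generally, a connected graph with $n\ge 5$ nodes admits finite-time agreement if and only if it is not a path, a cycle or a star. In that case $O(n(\ell^2\log n+\ell^{10}))$ updates suffice, where $\ell-1$ is the largest number of consecutive nodes of degree at most two. Such runs are a real obstruction: a run of $k$ nodes forces $k^2/8$ updates. When $n$ is a power of two, the same upper bound holds with the exact average as the common value. The schedules depend on the graph but not on the initial values.

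## 1 Introduction

### 1.1 Motivation and Related Work

A gossip algorithm asks very little of a node, which stores one number and occasionally averages it with that of a neighbor. Such algorithms usually converge only in the limit, at a rate that depends heavily on the network [2].

Shi, Li, Johansson and Johansson [1] determined the cost of *exact* agreement when any two nodes may interact. If both nodes always update, exact agreement is possible only for $n=2^m$, and it takes $mn$ updates. If one-sided updates are also allowed, it is possible for every $n=2^m+r$ with $0\le r<2^m$, and it takes $mn+2r$ updates. Their algorithms are built on hypercubes. They left open how the complexity depends on the interaction graph. Krapivsky and Plakhov [7] recently raised the question of general graphs again for the symmetric model.

For arbitrary connected graphs, the constructions that we know change the update rule. Ko and Gao [3] and Hendrickx, Shi and Johansson [4] reach the exact average in $O(n^2)$ steps with real weights tuned at each step. Falsone et al. [5] treat rings with tuned weights and a quadratic total number of updates. Other work permits general real matrices [6] or designs the topology [8].

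If a node could overwrite its value, one could gather a value at the root of a spanning tree and copy it back. Under the midpoint rule a node keeps half of its value at every step, so whatever it once held has to be cancelled exactly. It is not evident that this can be done on any tree with more than two nodes.

We keep the asymmetric model of [1] unchanged and show that the cancellation is possible on all but three families of graphs. Unless the graph has long runs of low-degree nodes, it costs only a constant factor more than on the complete graph.

### 1.2 Model

Let $G=(V,E)$ be a connected simple graph with $n$ nodes, where node $i$ holds $x_i\in\mathbb R$. An edge $\{i,j\}$ permits two kinds of *step*:

$$
i\leftarrow j:\quad x_i:=\frac{x_i+x_j}{2},\qquad\qquad
i\leftrightarrow j:\quad x_i,x_j:=\frac{x_i+x_j}{2}.
$$

In the first we say that $i$ *reads* $j$, and we count one node update. The second is *symmetric* and counts as two. A *schedule* is a finite sequence of steps, chosen independently of $x$. Its matrix is the product $\Psi=P_{T-1}\cdots P_0$ of the step matrices.

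**Definition 1.** A schedule *realizes* $\beta\in\mathbb R^V$ if $\Psi=\mathbf 1\beta^{\mathsf T}$. The complexity $\mathbf C(G)$ is the least number of node updates in a schedule that realizes some $\beta$. It is infinite if there is no such schedule.

Step matrices are stochastic and dyadic, with positive diagonals. So a realized $\beta$ is a *weight vector*: its entries are positive dyadic rationals that sum to one.

**Definition 2.** A path in $G$ is *bare* if all its nodes have degree at most two in $G$. We write $\ell=\ell(G)$ for one plus the largest number of nodes in a bare path.

Thus $\ell=1$ if the minimum degree is at least three. Large square grids and trees without nodes of degree two (on at least three nodes) have $\ell=2$, and long ladders have $\ell=3$.

**Definition 3.** A vector $\beta$ is *paired* on a graph if the graph contains a path $p_1p_2p_3p_4$ with $\beta_{p_1}=\beta_{p_2}$ and $\beta_{p_3}=\beta_{p_4}$.

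### 1.3 Main Results

All implied constants in this paper are absolute unless stated otherwise.

**Theorem 1.** *Let $G$ be connected with $n\ge5$ nodes. Then $\mathbf C(G)$ is finite if and only if $G$ is not a path, a cycle or a star. When it is finite, the following hold.*

*(i) $\mathbf C(G)=O\big(n(\ell^2\log n+\ell^{10})\big)$.*

*(ii) Every paired weight vector with entries in $2^{-L}\mathbb Z$ can be realized with $O\big(n(L+\ell^2\log n+\ell^{10})\big)$ node updates.*

**Theorem 2.** *Let $G$ be connected, and neither a path nor a cycle. Then*

$$\mathbf C(G)\ \ge\ \frac18\sum_P|P|^2,$$

*where the sum is over the maximal bare paths and $|P|$ counts nodes.*

The lower bound $mn+2r$ of [1, Theorem 2] holds on every graph, because a schedule on $G$ is also a schedule on the complete graph. Hence, apart from the three excluded families,

$$\mathbf C(G)=\Theta(n\log n)\quad\text{whenever $\ell$ is bounded.}$$

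Diameter, conductance, maximum degree and the number of edges do not affect the order. Theorem 2 shows that a polynomial dependence on $\ell$ cannot be avoided. For example, subdividing each edge of a cubic graph $k$ times gives complexity $\Omega(nk)$. We have not optimized the exponent $10$ or the constants, which are large.

### 1.4 Application: Computing the Average

**Theorem 3.** *Let $G$ be connected with $n\ge5$ nodes, not a path, a cycle or a star, and let $\ell(G)\le\ell_0$. With constants depending only on $\ell_0$, the following hold.*

*(i) If $n$ is a power of two, all nodes can reach the exact average with $O(n\log n)$ node updates.*

*(ii) For any $n$ and $0<\varepsilon<1$, some $\beta$ with $|\beta_i-1/n|\le\varepsilon/n$ for all $i$ can be realized with $O(n\log(n/\varepsilon))$ node updates.*

The condition on $n$ in (i) is necessary, since realized weights are dyadic. Symmetric steps alone need $\Omega(n^2)$ updates on a square grid and $\Omega(n^3)$ on a ladder (Section 5).

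### 1.5 Paper Organization

Section 2 proves the impossibility statements and Theorem 2. Section 3 constructs schedules of polynomial length. Section 4 uses them as local subroutines to prove Theorem 1. Section 5 treats averaging and Section 6 concludes. Three technical proofs are in the Appendix.

### Notation and Terminology

A number or vector has *$L$ bits* if its entries lie in $2^{-L}\mathbb Z$. A *unit* is an integer power of two. Division by a unit preserves dyadic numbers. The indicator vector of node $i$ is $e_i$. A node of a tree is *internal* if it is not a leaf.

The *fork* is the tree with nodes $a,b,v,u,w$ and edges $va,vb,vu,uw$. On a tree with $h$ nodes and a chosen fork, the *standard vector* equals $2^{-\lceil\log_2h\rceil}$ at every node except $b$, which receives the remaining weight. It is paired, and it has a unit at the internal node $v$.

## 2 Obstructions

### 2.1 Paths, Cycles and Stars

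The first two cases of the next lemma use the classical relation between total nonnegativity and disjoint paths; see [11].

**Lemma 1.** *The matrix of any schedule has rank at least $k/2$ on a path with $k$ nodes, at least $3$ on a cycle with $k\ge5$ nodes, and at least $k-1$ on a star with $k$ nodes.*

*Proof.* For a path or cycle, form a digraph with vertices $(i,t)$, $0\le t\le T$, and arcs $(i,t)\to(i,t+1)$. For each symmetric step, route the two arcs concerned through one common extra vertex. Every vertex lies on at most two of the $k$ routes $(i,0),\dots,(i,T)$. By Menger's theorem there are $\lceil k/2\rceil$ disjoint paths from the first layer to the last.

Take $r$ of these paths, and let $S_t$ be the set of nodes they occupy at time $t$. The submatrix $P_t[S_{t+1},S_t]$ is nonsingular. For a symmetric step it has exactly one nonzero entry in each row and column. For a one-sided step it is triangular with positive diagonal.

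On a path, numbered in order, all minors of all step matrices are nonnegative. The Cauchy–Binet formula gives

$$\det\Psi[S_T,S_0]\ge\prod_t\det P_t[S_{t+1},S_t]>0,$$

and we take $r=\lceil k/2\rceil$. On a cycle all $3\times3$ minors are still nonnegative, because rotating the labels reorders a triple by an even permutation. We take $r=3$.

Now consider a star with center $0$. One-sided steps are invertible, so the rank first falls, to $k-1$, at the first symmetric step. From then on, all states in the image satisfy a common relation $x_0=\sum_{i\ne0}\lambda_ix_i$ with $\lambda$ a probability vector. Indeed, a symmetric step creates such a relation, and $0\leftarrow j$ preserves its form. After $j\leftarrow0$ it becomes

$$(1+\lambda_j)x_0=2\lambda_jx_j+\sum_{i\ne0,j}\lambda_ix_i .$$

The vector $e_0-e_j$, which spans the kernel of $0\leftrightarrow j$, satisfies no such relation. So the rank never falls again. ∎

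This proves the "only if" part of Theorem 1.

### 2.2 Bare Paths

We prove Theorem 2. Fix a schedule whose matrix has rank one. Let $J$ be the node set of a bare path, and suppose that $s$ steps use an edge leaving $J$. Delete those steps.

Each step differs from the identity by a matrix of rank one, so the new product has rank at most $1+s$. It is also block diagonal, with a block on $J$ and a nonzero block on $V\setminus J$. By Lemma 1 its rank is at least $|J|/2+1$. Thus $s\ge|J|/2$.

For a maximal bare path $p_1\cdots p_k$, apply this to $J=\{p_t,\dots,p_{k+1-t}\}$ for $1\le t\le\lceil k/2\rceil$. The edge boundaries are disjoint for different $t$ and for different maximal paths. This path therefore accounts for at least $\frac12(k+(k-2)+\cdots)\ge k^2/8$ steps. ∎

## 3 Existence

A connected graph with $n\ge5$ that is not a path, a cycle or a star contains a fork. To see this, take a node $v$ of degree at least three. A node at distance two from $v$ yields a fork. If there is no such node, then $v$ has degree at least four and two of its neighbors are adjacent, which again yields a fork. A fork extends to a spanning tree, so we study trees.

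### 3.1 Transport Lemma

Let steps act from the right on a row vector $\mu^{\mathsf T}$, regarded as a distribution of mass. The step $i\leftarrow j$ *pours* half of the mass of $i$ into $j$, which we write $i\to j$. The step $i\leftrightarrow j$ *levels* the two masses. A sequence of these moves corresponds to a schedule executed in the reverse order.

If a schedule realizes $\mu$, and $\mu^{\mathsf T}\Psi=\nu^{\mathsf T}$, then running $\Psi$ before it realizes $\nu$. The next lemma shows that a single unit of mass gives exact control over the weights.

**Lemma 2.** *Let $B$ be a tree with $h$ nodes, and let $Q$ be a set of further nodes, each adjacent to $B$. Let $\mu$ be an $L$-bit weight vector on $B$ with a unit at an internal node, extended by zero to $Q$. Let $\nu$ be an $L$-bit weight vector on $B\cup Q$ that is paired on $B$. Then some schedule on $B\cup Q$ with $O((h+|Q|)L)$ steps updates no node of $Q$ and satisfies $\mu^{\mathsf T}\Psi=\nu^{\mathsf T}$.*

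The proof is in Appendix A.

### 3.2 The Fork

**Lemma 3.** *The fork realizes a weight vector with entry $1/2$ at $v$.*

*Proof.* We list coordinates in the order $(a,b,v,u,w)$ and execute steps from left to right. Let $\Phi$ be the matrix of

$$
\begin{gathered}
u\leftrightarrow w,\ \ v\leftrightarrow a,\ \ u\leftarrow v,\ \ v\leftarrow b,\ \ v\leftrightarrow a,\ \ (b\leftarrow v)^4,\\
v\leftarrow u,\ \ (v\leftarrow a)^2,\ \ v\leftarrow u,\ \ v\leftrightarrow b,\ \ u\leftrightarrow w .
\end{gathered}
$$

After two steps the state is, up to translation, $(0,r,0,p,p)$. Before the last two steps it is $(\frac r4,\frac{19r}{64},\frac{7r+18p}{64},\frac p2,p)$. Hence

$$\Phi x=Y\mathbf 1+\frac{Z-Y}{16}\,(0,3,3,16,16)^{\mathsf T},$$

where

$$8Y=3x_a+2x_b+3x_v,\qquad 8Z=x_a+x_v+3x_u+3x_w .$$

In particular, $\Phi x$ is constant whenever

$$2(x_a+x_b+x_v)=3(x_u+x_w).\tag{1}$$

This condition is invariant under translation and scaling.

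We next lead $(0,3,3,16,16)$ to a state satisfying (1). The steps $v\leftarrow u$, $v\leftrightarrow b$, $v\leftrightarrow a$ give $(0,25,0,103,103)$, up to translation and scaling. Continue with

$$(u\leftarrow v)^2,\ \ w\leftarrow u,\ \ u\leftarrow v,\ \ (w\leftarrow u)^3,\ \ (u\leftarrow v)^4,$$

and then let $v$ read $b,a,b,a,b,b,a,a$ in turn. The result is

$$\Big(0,\ 25,\ 25\cdot\tfrac{53}{256},\ \tfrac{103}{128},\ 103\cdot\tfrac3{16}\Big),$$

for which both sides of (1) equal $25\cdot309/128$.

If $\Xi$ is the matrix of this middle schedule, then $\Phi\Xi\Phi=\mathbf 1\gamma^{\mathsf T}$, where $\gamma$ is a convex combination of $\frac18(3,2,3,0,0)$ and $\frac18(1,0,1,3,3)$. The pourings $b\to v$, $u\to v$, $w\to u$, $u\to v$ leave mass $1/2$ at $v$ when applied to either of these vectors. They therefore do so for $\gamma$. ∎

### 3.3 Trees Containing a Fork

As in [4], we enlarge the set of agreeing nodes one leaf at a time.

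**Proposition 1.** *Let $B$ be a tree with $h$ nodes that contains a fork, and let $Q$ be a set of further nodes, each adjacent to $B$. Let $\nu$ be an $L$-bit weight vector on $B\cup Q$ that is paired on $B$. Then some schedule with $O(h^5+(h+|Q|)L)$ steps gives every node of $B$ the value $\nu^{\mathsf T}x$ and updates no other node.*

*Proof.* By Lemma 2 it suffices to realize the standard vector in $O(h^5)$ steps. For the fork this follows from Lemmas 2 and 3. We use induction on the size of the tree. Let $B'$ be obtained from $B$ by attaching a leaf $i$ to a node $j$.

First, $B$ realizes a vector $\gamma$ with $\gamma_j=1/2$ and $O(\log h)$ bits, using $O(h\log h)$ steps more than for the standard vector. Indeed, $j$ is node $1$ or node $2$ of some path $1,2,3,4$ in $B$.

- If $j=1$, take a vector equal to $(\frac5{16},\frac5{16},\frac18,\frac18)$ on this path, and pour $3\to2$, $2\to1$.
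- If $j=2$, take $(\frac5{16},\frac5{16},\frac1{16},\frac1{16})$, and pour $1\to2$, $3\to2$.

After this schedule the state on $B'$ is $z\mathbf 1+(x_i-z)e_i$, where $z=\gamma^{\mathsf T}x$. Appendix B proves the following from the induction hypothesis.

*Claim.* A schedule on $B'$ with $O(h^4)$ steps takes $e_i$ to $c\mathbf 1$, for some $c$ with $O(h)$ bits.

Thus $B'$ realizes $((1-c)\gamma,\,c)$. Pouring $i\to j$ leaves the unit $(1-c)/2+c/2=1/2$ at $j$, which is internal in $B'$. Lemma 2 now yields the standard vector in $O(h^2)$ more steps. Each added leaf costs $O(h^4)$ steps, and the bound follows. ∎

This proves the "if" part of Theorem 1.

## 4 A Fast Algorithm

The algorithm makes one inward and one outward pass over a tree of small subtrees, following the pattern of message passing on trees [9]. The inward pass accumulates a weighted sum and leaves a few records behind. The outward pass carries the final value together with a second value that slightly overshoots it. The overshoot allows the records to be cancelled using positive coefficients only.

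### 4.1 Local Computation

A *mixture* of given values is a convex combination of them in which every coefficient is positive. The bits of a combination are those of its coefficients.

**Lemma 4.** *Let $H$ be a tree with $h$ nodes. Let $I$, $O$ and $\{q_0\}$ be disjoint sets of leaves whose removal leaves a tree containing a fork. Let $\omega$ be the standard vector on $H-I$, and call the values $z=\omega^{\mathsf T}x$ and $x_i$, $i\in I$, the sources. Prescribe an $L$-bit mixture of the sources for each node of $O$, and one common $L$-bit mixture for all other nodes of $H$, where $L\ge\log_2h$. Then some schedule on $H$ with $O(h^5+hL)$ steps produces these values, provided $|O|\le6$.*

*Proof.* By Proposition 1, give all of $H-I$ the value $z$. The nodes of $Q=I\cup\{q_0\}$ now hold the sources. Put $B=H-Q-O$.

Suppose all of $B$ holds an $O(L)$-bit convex combination $y'$ of the sources, and let $y$ be an $O(L)$-bit mixture. For a small unit $\delta=2^{-O(L)}$ we can write

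$$y=\delta y'+\sum_{q\in Q}\nu_qx_q,\qquad \nu_q>0,\qquad \delta+\sum_q\nu_q=1.\tag{2}$$

Spread $\delta$ over $B$ in proportion to its standard vector. Proposition 1 then gives all of $B$ the value $y$ and changes nothing else.

Let $o\in O$ have target $y$. Set $B$ to $y$ and let $o$ read its neighbor $L+1$ times, so that $x_o=y+2^{-L-1}(z-y)$. Next set $B$ to $y-2^{-L-1}(z-y)$, which is again a mixture. One more read gives $x_o=y$.

After treating all of $O$, write the common target in the form (2). Apply Proposition 1 with these weights to the tree $H-O$, with no further nodes. ∎

### 4.2 Decomposition of the Graph

**Lemma 5.** *Let $G$ be connected and contain a fork. Either $n=O(\ell^2)$, or some spanning tree of $G$ is covered by at most $n$ subtrees, called bags, with the following properties.*

*(i) Each bag has $O(\ell^2)$ nodes. The bags form a rooted tree in which each has at most two children.*

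*(ii) The bags containing any given node form a chain, each being the parent of the preceding one.*

*(iii) Each bag $H$ has two ports $o_H,o'_H$ and six registers. If $H$ has a parent, the ports belong to the parent and the registers do not.*

*(iv) The ports and registers of $H$ and the ports of its children are distinct leaves of $H$. Their removal leaves a tree containing a fork.*

The proof is in Appendix C. In Sections 4.3 and 4.4 we assume that the bags exist. A node is *fresh* in the lowest bag that contains it. Let $\tau$ be the largest unit not exceeding $1/(4n)$, and put

$$\sigma=\tau^2,\qquad\epsilon=\tau^4.$$

All coefficients below have $O(\log n)$ bits and are independent of the initial state.

### 4.3 The Inward Pass

Let $I_H$ consist of the ports of the children of $H$. If $H$ has no children, let $I_H$ consist of one register $i_H$. Let $\omega^H$ be the standard vector on $H-I_H$.

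We define the vector $\gamma$ to be realized. Put $\gamma_i=\sigma\omega_i^H$ if $i$ is fresh in $H$ and $i\notin I_H$. These entries sum to less than $1/2$. Distribute the remaining weight over the nodes $i_H$, giving each an $O(\log n)$-bit weight of at least $2\tau$. In a childless bag, $\gamma$ has a unit at an internal node.

Schedules commute with translation, so we may assume $\gamma^{\mathsf T}x(0)=0$. We must bring every value to zero. Let $D_H$ be the union of $H$ and its descendants, and set

$$M_H=\sum_{i\in D_H}\gamma_i\ \ge 2\tau,\qquad X_H=\sum_{i\in D_H}\gamma_ix_i(0).$$

We process children before parents. Processing $H$ will put a value $f_H$ at $o_H$, at most five *records* in its registers, and a value $g_H$ everywhere else in $H$, such that

$$X_H=(M_H-\tau)g_H+\tau f_H.\tag{3}$$

Two values are needed because $X_H/M_H$ need not have dyadic coefficients.

Suppose the children have been processed. Let $\xi_s$ denote the at most five sources of Lemma 4 for $I=I_H$. By (ii) and (iii), a node of $H-I_H$ either is fresh and holds its initial value, or lies in exactly one child $H'$ and holds $g_{H'}$. By (3) for the children,

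$$X_H=\sum_s\mu_s\xi_s$$

with the following coefficients:

| Source $\xi_s$ | Coefficient $\mu_s$ |
|---|---|
| the average $z$ | $\sigma$ |
| $f_{H'}$, for a child $H'$ | $\tau$ |
| $g_{H'}$, for a child $H'$ | $M_{H'}-\tau-\sigma\sum_{i\in (H\cap H')\setminus I_H}\omega_i^H$ |
| $x_{i_H}$, if $H$ is childless | $\gamma_{i_H}$ |

Each $\mu_s$ is at least $\sigma$, and $\sum_s\mu_s=M_H\le1$.

Choose an $O(\log n)$-bit weight vector $\pi$ with $|\pi_s-\mu_s/M_H|\le\tau\sigma/2$. Define

$$g_H=\sum_s\pi_s\xi_s,\qquad f_H=\frac{X_H-(M_H-\tau)g_H}{\tau},\qquad r_s=(1-\epsilon)\xi_s+\epsilon g_H .$$

The $r_s$ are the records. The coefficients of $f_H$ are dyadic and sum to one. The coefficient of $\xi_s$ is

$$\frac{\mu_s}{M_H}+\frac{M_H-\tau}{\tau}\Big(\frac{\mu_s}{M_H}-\pi_s\Big)\ge\frac\sigma2 .$$

So all these values are mixtures of the sources. Lemma 4 produces them, with an unused register as $q_0$, and (3) holds.

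At the root, $M_H=1$ and $X_H=0$. There we take $\pi=\mu$, so that $g_H=f_H=0$.

### 4.4 The Outward Pass

Let $d_H<n$ be the depth of $H$ in the tree of bags, and put

$$\eta_H=\tau(1-3\tau d_H)\in(0,\tau],\qquad y_H=-(1-\epsilon)\eta_HX_H .$$

We now process parents before children. Processing $H$ will put $y_{H'}$ at the port $o_{H'}$ of each child $H'$, and zero everywhere else in $H$.

By (ii) and (iii), when the turn of $H$ comes, $o_H$ holds $y_H$, $o'_H$ holds zero, and the records of $H$ are intact. This is also true at the root. Every other node of $H$ holds either zero or $g_H$, and $g_H=\sum_s\pi_sr_s$. We apply Lemma 4 with $I$ consisting of the two ports and the record nodes. It remains to express the targets as mixtures.

Fix a child $H'$. Equation (3) for $H'$ reads $X_{H'}=\sum_s\mu'_s\xi_s$, where only two of the $\mu'_s$ are nonzero. The table shows that $(1-\tau)\mu'_s\le\mu_s$, because $\sigma\le\tau(M_{H'}-\tau)$. Put

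$$\lambda_s=(1-\tau)\eta_H\mu_s-\eta_{H'}\mu'_s,\qquad\Lambda=\sum_s\lambda_s .$$

Since $\eta_{H'}=\eta_H-3\tau^2\le(1-\tau)^3\eta_H$, we have

$$\lambda_s\ge\tau(1-\tau)\eta_H\mu_s\ge\tfrac12\tau^3\eta_H,\qquad\Lambda<\eta_H\le\tau.\tag{4}$$

The definition of the records gives $\sum_s(\lambda_s-\epsilon\Lambda\pi_s)r_s=(1-\epsilon)\sum_s\lambda_s\xi_s$. Therefore

$$y_{H'}=(1-\tau)\,y_H+\sum_s(\lambda_s-\epsilon\Lambda\pi_s)\,r_s+\big(\tau-(1-\epsilon)\Lambda\big)\cdot0 .\tag{5}$$

The last term uses the value at $o'_H$. The coefficients in (5) sum to one, and they are positive by (4). Taking $\lambda_s=(1-\tau)\eta_H\mu_s$ instead expresses zero as a mixture of the same values.

Lemma 4 has one more source, the average of the remaining nodes. That average is itself a convex combination of zero and the records. We can therefore shift a small positive weight onto it, as in (2). So Lemma 4 performs the required operation on $H$.

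Each node is processed for the last time in the bag where it is fresh, and there it receives zero. The two passes thus realize $\gamma$. They use Lemma 4 at most $2n$ times, with $h=O(\ell^2)$ and $L=O(\log n)$. The total is $O(n(\ell^{10}+\ell^2\log n))$ steps.

### 4.5 Proof of Theorem 1

Within the bound in (i), we can realize the standard vector of a spanning tree that contains a fork. If $n=O(\ell^2)$, this is Proposition 1. Otherwise we realize $\gamma$ as above and apply Lemma 2, which adds $O(n\log n)$ steps. This proves (i).

Let $\beta$ be paired along $p_1p_2p_3p_4$, and extend this path to a second spanning tree. All entries of the standard vector but one are units, so it has a unit at $p_2$ or $p_3$. Both nodes are internal in the second tree. Lemma 2 on that tree gives $\beta$ in $O(n(L+\log n))$ more steps, which proves (ii). ∎

## 5 Application: Computing the Average

*Proof of Theorem 3.* For $n=2^m$, the uniform vector is paired and has $m$ bits. For general $n$, put $L=\lceil\log_2(n^2/\varepsilon)\rceil$. Give the weight $2^{-L}\lfloor2^L/n\rfloor$ to every node except the leaf $b$ of a fork, which takes the remainder. This vector is paired, and each entry is within $n2^{-L}\le\varepsilon/n$ of $1/n$. Apply Theorem 1(ii) in both cases. ∎

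**Remark.** One-sided steps are essential to these bounds. This follows from a known inequality for products of orthogonal projections [12], whose short proof we include.

Suppose $T$ symmetric steps reach agreement. Let $f$ have sum zero and differ by at most one across each edge, and put $d_t=f-P_{t-1}\cdots P_0f$. Then

$$d_{t+1}=(I-P_t)f+P_td_t$$

is an orthogonal decomposition, so $\|d_{t+1}\|^2\le\frac12+\|d_t\|^2$. Since $d_0=0$ and $d_T=f$, we obtain $T\ge2\|f\|^2$. A centered coordinate function gives $T=\Omega(n^2)$ on a square grid and $T=\Omega(n^3)$ on a ladder. With one-sided steps, both graphs have complexity $\Theta(n\log n)$.

## 6 Conclusions

Among connected graphs with at least five nodes, only paths, cycles and stars prevent finite-time asymmetric gossiping. On all others with bare paths of bounded length, exact agreement has the same order of complexity as on the complete graph. For these graphs the same is true of exact averaging when $n$ is a power of two. A long bare path costs at least a constant times the square of its length, and the total cost is always polynomial when it is finite.

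The precise dependence on bare paths remains open, since our upper bound uses the longest one and our lower bound uses a sum of squares. Our schedules are also computed from the whole graph. We do not address their distributed construction, which is the other question raised in [1].

## Appendix

### A. Proof of Lemma 2

A *window* is a path in $B$ with four nodes, labelled $1,2,3,4$. It is *live* if node $2$ or node $3$ carries a unit. We write $\mu$ for the current masses, $S$ for the total mass of the window, and $A=\mu_1+\mu_2$.

We describe five operations, each of which also has a mirror image. When the masses, targets and tolerances involved have $O(L)$ bits, each operation uses $O(L)$ moves and so leaves masses with $O(L)$ bits. The same then holds for any bounded number of consecutive operations. The first two use binary digits in the manner of standard dilution algorithms [10].

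**(a) Adjusting an edge.** Let the edge $\{i,j\}$ carry total mass $s$. Its two pourings replace $\mu_i$ by $\mu_i/2$ and by $(\mu_i+s)/2$. So $k$ pourings can produce any of the values $2^{-k}(\mu_i+ts)$ with $t$ an integer and $0\le t<2^k$. In particular, $\mu_i$ can be placed in any subinterval of $(0,s)$ longer than $2^{-k}s$.

**(b) Metering.** Suppose node $3$ carries a unit $\theta$, and let $\Delta\in[0,\theta)$ be dyadic. Pour repeatedly from $3$, into $2$ or $4$ according to the binary digits of $\Delta/\theta$. Node $2$ gains exactly $\Delta$, and node $3$ still carries a unit.

**(c) Setting a middle node.** Suppose node $3$ carries a unit. We can give node $2$ any dyadic mass in $(0,A)$: adjust $\mu_2$ to just below the target on the edge $\{1,2\}$, and meter the difference. This increases $A$ by less than any chosen tolerance. In particular, a live window can be given a unit at either middle node.

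**(d) Splitting the window.** *In a live window, $A$ can be given any dyadic value $\alpha\in(0,S)$, and the window stays live. If $\alpha\le S/2$, node $3$ ends with a unit.*

By symmetry assume $\alpha\le S/2$, and put a unit at node $3$. We first make $A$ small. Choose a unit $\theta<\min(A,\alpha)/4$ and an integer $k\ge2$ with $2^k\theta>A$. The affine function

$$\phi(y)=2^k(\theta-y/2)-(A-y)$$

is positive at $0$ and negative at $A$. By (a), arrange that $\mu_1=y$ with $0\le\phi(y)<\mu_3$. Meter $\phi(y)$ into node $2$, so that $\mu_2=2^k(\theta-y/2)>0$. Pour $k$ times from $2$ into $3$, and then once from $1$ into $2$. Now $\mu_2=\theta$ and $A=\theta+y/2<2\theta<\alpha$.

Next repeat the following round.

1. By the mirror image of (c), give node $3$ a unit $\theta'\in[S/4,S/2)$. This is possible because $S-A>S/2$.
2. Meter $\min(\theta'/2,\ \alpha-A)$ into node $2$, and stop if $A=\alpha$.
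3. By (c), put a unit at node $2$ while keeping $A<\alpha$.

With small tolerances, a round that does not stop raises $A$ by more than $S/10$. So there are at most five rounds.

**(e) Setting a neighbor.** *Let $i$ be adjacent to a live window and outside it. Its mass can be given any dyadic value in $(0,\mu_i+S)$, and the window stays live. If the target exceeds $\mu_i$, node $i$ only receives pourings.*

By symmetry $i$ is adjacent to node $1$ or $2$. Put a unit at node $3$. If necessary, pour from $i$ into the window until $i$ is below its target. Let $\Delta\in(0,S)$ be the deficit.

By (d) and (c), make $A$ slightly less than $\Delta$, with a unit at node $3$. Pour nearly all the mass of nodes $1$ and $2$ into $i$. The remaining deficit $\Delta'>0$ can be made at most $(S-\Delta)/8$, while the window keeps more than $S-\Delta$. Apply (d) with $\alpha=4\Delta'$, level $\{1,2\}$, and pour once into $i$. This delivers exactly $\Delta'$.

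**Restoring precision.** Suppose all masses outside a live window have $L$ bits. Then so does $S$. Applying (d) with $\alpha=2^{-L-1}$ and levelling both end edges leaves a live window with $(L+2)$-bit masses. We do this after every use of (e) below, so the number of bits does not accumulate.

**The tour.** There is a sequence of $O(h)$ windows that starts at a live one, covers $B$ twice, and ends at the path along which $\nu$ is paired, such that consecutive windows share three nodes, including a common middle node. To obtain it, let the middle edge follow a depth-first walk on the tree of internal nodes, and change the end nodes one at a time to visit the leaves.

Before each change of window, put a unit at the common middle node. The dropped node is adjacent to the new window, so we can set its mass by (e).

During the first covering, give each dropped node the mass $2^{-L}$. No node outside the window then exceeds its initial mass. A positive mass therefore remains for the window, and (e) applies. At the end, every node of $B$ outside the window has mass $2^{-L}$.

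From then on, give each dropped node $i$ the mass $\nu_i$. Give each $q\in Q$ the mass $\nu_q$ when it is first adjacent to the window. No node outside the window exceeds its mass under $\nu$, so (e) again applies.

At the last window, apply (d) with $\alpha=\nu_1+\nu_2$ and level both end edges. The distribution is now $\nu$, after $O((h+|Q|)L)$ moves. Nodes of $Q$ only receive pourings, which means that the schedule reads them but never updates them. ∎

### B. Proof of the Claim in Proposition 1

**Trees $B'$ with at most ten nodes.** There are finitely many cases, so any finite schedule will do.

The tree $B$ has two leaves $a,b$ other than $j$. Starting from $e_i$, reads along the path from $i$ to $a$ make $x_a>0$. Repeated reads along the path from $b$ to $i$ then give $0=x_b<x_i<x_a$.

Fix a four-node path in $B$. Its two end edges and the remaining single nodes partition $B$ into classes, and $a,b$ lie in different classes. If $a$ has a partner in its class, let the partner read $a$ many times, and do the same for $b$. The class sums of $x_k-x_i$ now take both signs.

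Hence there are positive dyadic numbers $\nu_k$, $k\in B$, constant on classes and of total less than one, with $\sum_k\nu_k(x_k-x_i)=0$. Put the remaining weight on $i$. The proposition for $B$, with $Q=\{i\}$, gives every node of $B$ the value $x_i$.

**Larger trees.** A tree with at least eleven nodes and a fork has either a node at distance three from the center of the fork or a node of degree at least four. So $B'$ contains a six-node tree $U$ consisting of a fork $a,b,v,u,w$ and a leaf $k$ attached to $w$ or to $v$. Call $a,b,k$ the *terminals*. Deleting any two terminals from $U$ leaves a four-node path.

Two terminals *hold* an interval $J$ if their values are its endpoints and its length is a unit. Start from $e_i$ and let the nodes on the path from $i$ to a nearest terminal each read their predecessor once. Some pair of terminals then holds an interval $[0,2^{-d}]$ with $d\le h$.

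Suppose a pair holds $J$. Let $t$ be interior to $J$, and let $t$ and all values in $U$ have $L$ bits. Put the weight $2^{-L-3}$ on each of the other four nodes. Solve for the weights of the pair so that

$$\nu^{\mathsf T}\mathbf 1=1,\qquad\nu^{\mathsf T}x=t.\tag{6}$$

The solution has $O(L)$ bits because $|J|$ is a unit. It is positive because all values lie in $[0,1]$ and $t$ is at least $2^{-L}$ from the endpoints.

We can therefore *assign* $t$ to any one of the four nodes, say $p$, in $O(L)$ steps without updating the pair. Indeed, pouring outward from $e_p$ along the four-node path makes all four masses units, and Lemma 2 leads from there to $\nu$. Assigning the midpoint of $J$ to the third terminal lets us switch to either of the other pairs, which then holds half of $J$.

A *signal* $t$ at a node $p\in U$ consists of the following.

1. If $p$ belongs to the holding pair, switch to the pair without $p$.
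2. Assign $t$ to $p$. Nodes outside $U$ may now read it.
3. If the holding pair is not $\{b,k\}$, switch to that pair.
4. Give the whole fork $U-k$ the midpoint of the current interval, using (6) and the proposition for the fork with $Q=\{k\}$.

After a signal, $\{b,k\}$ holds an interval at least one eighth as long as before, and every value in $U$ is one of its endpoints. In particular, no trace of $t$ remains in $U$. The intervals depend only on the sequence of nodes $p$.

List the nodes outside $U$ in order of nonincreasing distance from $U$. For each we will use two signals at the nearest node of $U$. This determines the final interval $J^*$ in advance, and its length is at least $2^{-7h}$. Let $c$ be its midpoint, which has $O(h)$ bits.

To treat a node $q$ at distance $d$, first signal $c$. Let the $d$ nodes on the path to $q$ in turn read their predecessors $Kh$ times, where $K$ is a large constant. Each is then within $h2^{-Kh}$ of $c$. Now signal $t$ and let each of them read once more, in turn. This gives

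$$x_q-c=2^{-d}(t-c)+\rho,\qquad|\rho|\le h2^{-Kh},$$

where $\rho$ does not depend on $t$. The choice $t=c-2^d\rho$ is interior to $J^*$ and makes $x_q=c$. Node $q$ is not updated again.

There are $O(h^3)$ reads outside $U$. Each adds at most one bit, and forming $t$ adds at most $d$ bits. So all signalled values have $O(h^3)$ bits, and the at most $2h$ signals cost $O(h^4)$ steps. Finally, give all of $U$ the value $c$ by (6) and the proposition for six-node trees. ∎

### C. Proof of Lemma 5

A *core* will be a subtree with a chosen fork and at least nine leaves outside that fork. Put $R=31\ell$, and start with $W$ equal to a fork $F$.

As long as some node has distance $R$ from $W$, take a shortest path $p_0,\dots,p_R$ from $W$ to it. Any $\ell$ consecutive nodes include one of degree at least three. So we can choose ten such nodes among $p_2,\dots,p_{R-2}$ whose indices differ by at least three. Each has a neighbor off the path. Since the path is shortest, these neighbors are distinct and lie outside $W$.

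The nodes $p_1,\dots,p_R$ and the ten neighbors form a core, whose fork is centered at the first chosen node. Join it to $W$ by the edge $p_0p_1$ and add it to $W$. We count $F$ as part of the first core.

When this process stops, extend the tree on $W$ to a spanning tree by shortest paths to $W$. Each node of $W$ then carries a hanging tree, possibly empty, of depth less than $R$.

Suppose no core was formed. If the hanging trees have fewer than nine leaves in total, then $n=O(\ell)$. Otherwise take $F$ and the paths to nine such leaves as the only core, and let the rest of the spanning tree hang from it.

Absorb every hanging tree with fewer than nine leaves into its core. Each core now has $O(\ell^2)$ nodes and still has at least nine leaves outside its fork. In each remaining hanging tree, list the leaves in depth-first order and cut the list into consecutive groups of between 9 and 17 leaves.

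A core $C$ has the following list of bags:

- one bag $C\cup C'$ for each later core $C'$ joined to $C$;
- one bag for each group hanging from $C$, consisting of $C$ and the paths from that group to $C$.

Groups from the same hanging tree appear consecutively and in order. Each bag in the list is a child of the next. The last bag of $C'$, if $C'$ has any, is a child of the bag $C\cup C'$. The last bag of the first core is the root. If the first core has no bags, then $n=O(\ell^2)$.

Property (i) is immediate. For (ii), a node of a core lies in all bags of that core and in the bag that joins it to an earlier core, if there is one. A node of a hanging tree lies in the bags of consecutive groups, by the depth-first order.

Choose the ports of the bags of $C$ in order, from the leaves of $C$ outside its fork. Avoid the two ports of the preceding bag. Also avoid the at most two nodes at which the present bag and its parent extend $C$. At most four of nine leaves are excluded, so the choice is possible.

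In the bag of a group, take six leaves of the group as registers. In a bag $C\cup C'$, take six leaves of $C'$, avoiding the end of the joining edge and the ports of the last bag of $C'$. These choices give (iii) and (iv). Different bags have disjoint sets of registers, so there are at most $n$ bags. ∎
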